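# Self-Dictionary Tensor Canonical Polyadic Decomposition: A Classification of Separability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separability makes nonnegative matrix factorization tractable, but it can be extended to tensors in many ways. We classify, in every order $N\ge3$, all assumptions of the following form: each term of a nonnegative canonical polyadic decomposition is alone on a prescribed arrangement of fibers, slices or intermediate sections. If the arrangement is *nested*, the separable decomposition is unique and a greedy algorithm finds it in polynomial time, whatever the rank. If it is not nested, uniqueness can fail, and the problem is NP-hard unless the arrangement contains a whole slice. For third-order tensors, one pure fiber per mode leaves the problem NP-hard, but it becomes polynomial when two of these fibers meet. When all three meet in one entry, the decomposition is also the unique shortest nonnegative one. It can then be recovered under small additive noise, provided these entries are bounded away from zero.

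## I. Introduction

In a nonnegative mixture, some measurements may contain a single source. For matrices this is called separability, or the pure-pixel assumption. It lets the data serve as their own dictionary, and it turns an NP-hard factorization problem [5] into a polynomial one [2], [3].

For the canonical polyadic decomposition (CPD) of a tensor, one must first decide what a pure measurement is. Pure slices [4] reduce the problem to the matrix case, but the number of sources then cannot exceed the number of slices. Cohen and Gillis [1] proposed instead to use the fibers of one mode as a dictionary, and left other variants for future research. Fibers are attractive because an $n\times n\times n$ tensor has $n^2$ of them in each mode.

This paper determines which variants do for tensors what separability does for matrices. The answer depends on the relative position of the pure measurements, through one combinatorial condition.

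### Outline and contributions

- Section II defines purity patterns and states their classification (Theorem 1). Section III reviews earlier work.
- Section IV proves uniqueness for nested patterns and constructs ambiguities for all other patterns.
- Section V gives the algorithms and their behavior under noise.
- Section VI proves NP-hardness in the remaining cases, including the self-dictionary tensor model of [1] with nonnegative factors.
- Section VII shows that the tractable assumptions allow rank $n^2$ for $n\times n\times n$ tensors. For suitably sparse random supports, they hold up to rank of order $n^2/\log^2 n$.

### Notation and vocabulary

Tensors are nonnegative arrays of order $N\ge3$, and $[n]=\{1,\dots,n\}$. A **cell** is a tuple of $N$ indices. A **box** is a product of $N$ nonempty index sets, called its sides.

A **section** is obtained by fixing the index in at least one and at most $N-1$ modes. The other modes are **free**. A **fiber** has one free mode and a **slice** has one fixed mode. We use the same words for the corresponding subarrays.

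A **term** is a nonzero tensor $t=a^{(1)}\otimes\cdots\otimes a^{(N)}$ with nonnegative factor vectors $a^{(i)}$. A **CPD** of length $R$ is an unordered sum $T=\sum_{r=1}^R t_r$ of terms, where $R$ need not be minimal. The support of $t_r$ is a box $X_r$.

## II. Separable CPD: Model Definition

### A. Purity patterns

A section is **pure** for $t_r$ if it meets $X_r$ and no other box. A pure section with mode $i$ free contains a pure mode-$i$ fiber $f_i$, which is proportional to the $i$th factor vector of $t_r$. If such a fiber is known in every mode, and the cell $y$ lies in $X_r$ only, then

$$t_r(x)=T(y)\prod_{i=1}^N \frac{f_i(x_i)}{f_i(y_i)}. \tag{1}$$

A **pattern** $\mathcal E$ is a nonempty set of sections of a grid $[m]^N$ with $m\ge2$. The indices of this grid are called **labels**.

A CPD is **$\mathcal E$-separable** if, for each $r$, there are maps $\iota_1,\dots,\iota_N$ from $[m]$ to the sides of $X_r$ such that $\iota(e)$ is pure for $t_r$ for every $e\in\mathcal E$. Here $\iota(e)$ has the same free modes as $e$, and its fixed indices are the images of those of $e$. The maps may depend on $r$, need not be injective, and are not known to the algorithm.

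Labels therefore record which pure sections must share an index. For $N=3$, writing $*$ for a free mode, some examples are:

- a pure slice, $\{(*,*,1)\}$;
- a pure fiber, $\{(1,*,1)\}$;
- three unrelated fibers, $\{(*,1,2),(2,*,1),(1,2,*)\}$;
- a **pure cross**, $\{(*,1,1),(1,*,1),(1,1,*)\}$.

In any order, a pure cross consists of $N$ pure fibers through one cell, its **center**.

### B. Nested patterns

Let $\pi=(\pi_1,\dots,\pi_N)$ be an ordering of the modes and let $y\in[m]^N$. Write $Q_j(y)$ for the set of cells of $[m]^N$ that agree with $y$ outside the modes $\pi_1,\dots,\pi_j$. Thus $Q_0(y)=\{y\}$.

The pattern is **nested** if, for some $\pi$ and $y$, the following holds for every $k=1,\dots,N$:

$$\text{some section of }\mathcal E\text{ with mode }\pi_k\text{ free meets }Q_{k-1}(y). \tag{2}$$

### C. The classification

**Theorem 1.** *Fix $N\ge3$ and a pattern $\mathcal E$. For the complexity statements, input tensors have rational entries.*

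*(a) If $\mathcal E$ is nested, every tensor has at most one $\mathcal E$-separable CPD. It can be computed, or shown not to exist, in polynomial time.*

*(b) If $\mathcal E$ is not nested and contains a slice, a shortest $\mathcal E$-separable CPD can be computed, or shown not to exist, in polynomial time.*

*(c) If $\mathcal E$ is not nested and contains no slice, it is NP-hard to decide, given $T$ and $R$, whether $T$ has an $\mathcal E$-separable CPD of length at most $R$.*

*In cases (b) and (c), some tensor has two different shortest $\mathcal E$-separable CPDs.*

For $N=3$, a pattern of fibers is nested exactly when it has fibers in all three modes and two fibers of different modes meet. Indeed, the first two steps of (2) give two meeting fibers, and every fiber of the remaining mode meets the slice $Q_2(y)$. Table I lists the third-order cases.

| Sections required for each term | Always unique | Complexity |
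|---|---|---|
| Fibers in at most two modes | No | NP-hard |
| Fibers in three modes, no two meeting | No | NP-hard |
| Fibers in three modes, two of them meeting | Yes | Polynomial |
| A slice, whose fixed mode is never free | No | Polynomial |
| A slice, whose fixed mode is free in another section | Yes | Polynomial |

*Table I. Separability assumptions for third-order tensors.*

## III. Related Works

### A. Separability and nonnegativity

Matrix separability was introduced in [2] and shown to be tractable in [3]. Case (b) is an application of that theory to the pure slices of [4], included to complete the classification. Wang and Yuan [6] recently gave identifiability conditions for tensors that exploit nonnegativity, and related them to two-sided separability of matrices. We are not aware of an earlier classification of purity assumptions for tensors.

### B. Overcomplete decompositions

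For $n\times n\times n$ tensors, polynomial algorithms are known under Kruskal's condition [7], [8], for generic factors up to rank $(2-\epsilon)n$ [9], and for random factors up to rank about $n^{3/2}$ [10]. Higher ranks are reached for random factors in subexponential time [11].

Our assumptions are not comparable with these. They require zeros in the factors, but impose nothing on the positive entries or on linear independence.

### C. Techniques

Proposition 2 is a fooling-set argument [12]. Selecting boxes from minimal cells is related to essential entries in Boolean matrix factorization [13]. Formula (1) and the nesting of indices are familiar from cross interpolation [14].

Proposition 3 uses three classical devices: completing partial bijections to permutations [15], covering a graph modulo two, and reflecting a complex in its faces [16]. Forcing terms through rank-one slices, as in Proposition 5, goes back to Håstad [17].

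## IV. Identifiability

### A. Nested patterns

Suppose that $\mathcal E$ is nested, and renumber the modes so that $\pi=(1,\dots,N)$. In an $\mathcal E$-separable CPD, the cell $y^r=\iota(y)\in X_r$ has the following property. For every $i$, some pure mode-$i$ fiber of $t_r$ agrees with $y^r$ in the modes $i+1,\dots,N$. Taking $i=1$ shows that $y^r$ lies in no other box.

Let $\Omega$ be the support of $T$. For $x\in\Omega$, define successively

$$S_i(x)=\{k:\ S_1(x)\times\cdots\times S_{i-1}(x)\times\{(k,x_{i+1},\dots,x_N)\}\subseteq\Omega\}.$$

We call $S_1(x)\times\cdots\times S_N(x)$ the **expansion** of $x$, and $(|S_1(x)|,\dots,|S_N(x)|)$ its **profile**.

**Proposition 1.** *Consider an $\mathcal E$-separable CPD with $\mathcal E$ nested, and mark some of its boxes, but not all. Among the cells of $\Omega$ outside the marked boxes, let $x$ have the lexicographically smallest profile. Then the expansion of $x$ is an unmarked box. Consequently, $T$ has no other $\mathcal E$-separable CPD.*

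*Proof.* Write $X_{r,i}$ for the sides of $X_r$. If $x\in X_r$ and $S_k(x)=X_{r,k}$ for all $k<i$, then $S_i(x)\supseteq X_{r,i}$ by definition. For $x=y^r$, the pure mode-$i$ fiber gives the reverse inclusion. By induction, the expansion of $y^r$ is $X_r$.

Now let $x$ be as in the statement. It lies in some unmarked box $X_r$, and $y^r$ is among the cells compared with $x$. If the two expansions differed, then at the first differing mode we would have $S_i(x)\supsetneq X_{r,i}$. The profile of $x$ would exceed that of $y^r$, a contradiction.

Starting with no marks and repeating this step produces all the boxes from $\Omega$ alone. Two $\mathcal E$-separable CPDs of $T$ therefore have the same boxes and the same pure fibers. By (1), they have the same terms. ∎

### B. Pure crosses

With pure crosses, uniqueness also holds against decompositions that are not separable.

**Proposition 2.** *If each term of a CPD of length $R$ has a pure cross, it is the only nonnegative CPD of $T$ of length at most $R$.*

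*Proof.* Let $y^r$ be the centers. A box inside $\Omega$ that contains $y^r$ is contained in $X_r$, so it contains no other center. Hence a CPD of length at most $R$ has exactly $R$ terms $t'_r$, which can be numbered so that $y^r\in\operatorname{supp}t'_r\subseteq X_r$. The fibers through $y^r$ are then pure for $t'_r$, and (1) gives $t'_r=t_r$. ∎

### C. Patterns that are not nested

The next result is the main step in the converse. It gives two separable CPDs whose sums agree everywhere except on one block.

**Proposition 3.** *If $\mathcal E$ is not nested, there are a box $O=O_1\times\cdots\times O_N$ and two $\mathcal E$-separable CPDs with $0/1$ terms such that:*

*(i) their sums agree outside $O$ and differ somewhere in $O$;*

*(ii) the pure sections required by $\mathcal E$ can be chosen disjoint from $O$;*

*(iii) every mode-$i$ factor vector is nonzero at some index outside $O_i$.*

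For three unrelated fibers there is a small example. To $(u_1,u_2,u_3,p)\in\{0,1\}^4$, associate the term with factor vectors

$$e_{u_i}\oplus e_{(u_{i+1},p)}\in\mathbb R^2\oplus\mathbb R^4,\qquad i=1,2,3,$$

where $u_4=u_1$ and the $e$'s are unit vectors. Let $O_i$ index the second summand. The words of even weight form one CPD, and those of odd weight form the other. An entry outside $O$ constrains at most three bits, so the two sums agree there. Fixing $u_2$ in mode 2 and $(u_1,p)$ in mode 3 isolates one word of each parity, and so gives a pure fiber. The other modes are symmetric.

In the general construction, we cover the pure sections of each term by parts of other terms, and then cancel what remains.

*Proof.* **Step 1: templates and links.** Fix an ordering $\pi$. For $y\in[m]^N$, let $j(y)<N$ be the largest $j\ge0$ such that (2) holds for all $k\le j$. Any two of the sets $Q_{j(y)}(y)$ are disjoint or comparable by inclusion. The maximal ones, called **pieces**, therefore partition $[m]^N$.

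For each piece, fix a cell $y$ that produces it, and put $j=j(y)$. Let $I$ be the set of modes that are free in some section of $\mathcal E$ meeting the piece. Then $I$ contains $\pi_1,\dots,\pi_j$ but not $\pi_{j+1}$. Moreover,

$$\text{every section of }\mathcal E\text{ has a fixed mode outside }I. \tag{3}$$

To see this, suppose that all fixed modes of some $e\in\mathcal E$ lie in $I$. List $\pi_1,\dots,\pi_j$ first, then the rest of $I$, then the other modes. Condition (2) holds for the modes of $I$ by construction, and $e$ supplies it for the others. The pattern would be nested.

Let $\pi'$ list the modes of $I$ and then the other modes, each group in the order of $\pi$. Denote by $\ell_i$ and $\ell'_i$ the places of mode $i$ in $\pi$ and $\pi'$. They are equal for $\pi_1,\dots,\pi_j$, and $\ell'_i<\ell_i$ for the other modes of $I$.

A **link** $q$ from $\pi$ to $\pi'$ consists of $\pi$, a piece, and words $u_i\in[m]^{\ell_i-\ell'_i}$ for $i\in I$, where each nonempty $u_i$ begins with $y_i$. Write $I_q=I$. There are finitely many links over all orderings. Put

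$$\Sigma=\{1,\dots,m\}\sqcup\{\bar1,\dots,\bar m\}\sqcup\{\text{links}\},\qquad P_\ell=[m]^{\ell-1}\times\Sigma.$$

Words in $P_\ell$ are called **positions**. A position is **plain**, **barred** or **reserved** according to which of the three parts of $\Sigma$ contains its last letter.

The **template** of $\pi$ is the box $\prod_iP_{\ell_i}$. Represent each label $c$ by the plain position $cc\cdots c$. Each $e\in\mathcal E$ then becomes a section $\hat e$ of the template.

For a link $q$, define a box $B_q$ in the template of $\pi'$. Its side is all of $P_{\ell'_i}$ for $i\in I_q$, and is the single reserved position $1\cdots1q$ for $i\notin I_q$. Map $B_q$ injectively into the template of $\pi$, one mode at a time:

- For $i\in I_q$, prepend $u_i$ and exchange $c\leftrightarrow\bar c$ in the last letter. A reserved last letter is unchanged.
- For $i\notin I_q$, send the single position to $y_i\cdots y_i$.

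Call the image $A_q$. We claim:

> **(A)** The boxes $A_q$ of the links leaving $\pi$ are pairwise disjoint and cover every $\hat e$. If $A_q$ meets $\hat e$, all free modes of $e$ lie in $I_q$.

Project each position to its first letter, replacing that letter by $1$ if it is not in $[m]$. This sends $A_q$ into its piece and $\hat e$ into $e$. Disjointness for different pieces follows, as does the last assertion. For the same piece, different choices of words give disjoint boxes.

For the covering, take $x\in\hat e$ and the piece containing its projection. This piece meets $e$, so each mode $i\notin I$ is fixed in $e$ and has $x_i=y_i\cdots y_i$. Taking $u_i$ to be the appropriate prefix of $x_i$ for $i\in I$ gives $x\in A_q$. This proves (A).

**Step 2: a finite graph of boxes.** Let $n=|P_N|$ and identify each $P_\ell$ with a subset of $[n]$. Extend the maps defining $B_q\to A_q$ to a tuple of permutations $\sigma_q\in\operatorname{Sym}(n)^N$.

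Define a directed multigraph $\Gamma$. Its vertices are the pairs $v=(\pi,g)$ with $g\in\operatorname{Sym}(n)^N$. The vertex $v$ carries the box $X_v\subseteq[n]^N$ obtained by applying $g$ to the template of $\pi$. For each link $q$ from $\pi$ to $\pi'$, there is an arc

$$\alpha:(\pi,g)\longrightarrow(\pi',g\sigma_q),\qquad X_\alpha=g(A_q)=g\sigma_q(B_q).$$

The box $X_\alpha$ lies in the boxes of both endpoints. Distinct arcs entering a vertex come from distinct links.

For a section $S$ of $[n]^N$, let $\Gamma_S$ consist of the vertices and arcs whose boxes meet $S$. At each of its vertices, $S$ determines a position in every fixed mode.

> **(B)** If $S$ has the same fixed modes as some section of $\mathcal E$, then $\Gamma_S$ is a forest.

Suppose that two arcs of $\Gamma_S$, with links $q\ne q'$, enter one vertex. Both $I_q$ and $I_{q'}$ are initial segments of that vertex's ordering, so we may assume $I_q\subseteq I_{q'}$. By (3), $S$ has a fixed mode outside $I_{q'}$. Its position there would end in both $q$ and $q'$, which is impossible. All in-degrees are thus at most one, and any cycle must be directed.

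Along an arc of $\Gamma_S$, positions in the modes of $I_q$ stay reserved or stay unreserved. Positions in the other fixed modes change from plain to reserved, and there is at least one such mode by (3). The number of reserved positions strictly increases, so there is no directed cycle. This proves (B).

> **(C)** Let $v=(\pi,g)$, and let $S$ be the section of $[n]^N$ with the fixed indices of $g(\hat e)$. The component of $v$ in $\Gamma_S$ is a star of arcs $\alpha:v\to v'$. For each of them, $X_{v'}\cap S=X_\alpha\cap S$, and these sets partition $X_v\cap S$.

By (3), an arc of $\Gamma_S$ needs a plain position at its tail and a reserved one at its head. All positions at $v$ are plain, so no arc enters $v$. Along an outgoing arc they all become barred or reserved, so no arc leaves its head. Since in-degrees are at most one, the component is a star.

By (A), the free modes of $S$ lie in $I_q$, where $X_\alpha$ and $X_{v'}$ have the same sides. The partition also follows from (A). This proves (C).

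**Step 3: separating the boxes.** View sets of arcs as vectors over $\mathbb F_2$. Form the graph whose vertices are all pairs $(v,w)$, where $w$ is a set of arcs. Join $(v,w)$ to $(v',w+\alpha)$ whenever $\alpha$ joins $v$ to $v'$. Give $(v,w)$ the sign $(-1)^{|w|}$. Every subgraph of $\Gamma$ lifts to this graph.

We now create new indices. An index of mode $i$ is a pair consisting of a slice $H=\{x_i=k\}$ of $[n]^N$ and a connected component of the lift of $\Gamma_H$. Associate with $(v,w)$ the $0/1$ term whose sides consist of the indices whose components contain $(v,w)$. Its support is a copy of $X_v$.

Let $S$ be as in (C), and let $\tilde S$ be the corresponding section through the term $(v,w)$. Suppose that the term $(v',w')$ meets $\tilde S$. For every slice $H\supseteq S$, some walk from $v$ to $v'$ in $\Gamma_H$ then has arc set $w+w'$ modulo two.

A box that meets all these slices meets $S$. Hence $w+w'$ is supported in $\Gamma_S$, and its boundary modulo two is $v+v'$. By (B), it is the path from $v$ to $v'$. By (C), either $(v',w')=(v,w)$, or $w'=w+\alpha$ for an arc of the star.

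The latter terms have sign opposite to $(v,w)$, and each shares with it all the indices over $X_\alpha$. By (C), they partition its support on $\tilde S$. We conclude that the terms of either sign form an $\mathcal E$-separable CPD. The signed sum $\Delta$ of all terms vanishes on every required section $\tilde S$.

We also need $\Delta\ne0$. Take $x\in X_v$ with all positions barred, and let $o$ be its copy in the term $(v,w)$. The arcs whose boxes contain $x$ form a forest by (B), and none is incident with $v$. If $(v',w')$ contains $o$, then $w+w'$ is supported in this forest and has boundary $v+v'$. This forces $(v',w')=(v,w)$, so $\Delta(o)=\pm1$.

**Step 4: cancelling the other entries.** Let $Z=\operatorname{supp}\Delta\setminus\{o\}$. Make one copy of all the terms for each $z\in\mathbb F_2^Z$. In copy $z$, multiply the signs by $(-1)^{|z|}$ and rename each index $k$ of mode $i$ as

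$$\bigl(k,\ z|_{\{c\in Z:\ c_i\ne k\}}\bigr).$$

Copies $z$ and $z'$ give the same names to all fixed indices of a section, or of a cell, exactly when $z+z'$ is supported on the cells of $Z$ that it contains.

The sections $\tilde S$ contain no cell of $Z$. Each of their copies is therefore met by one copy of the terms only, and the terms of either sign remain $\mathcal E$-separable.

Over a cell $c\in Z$, the copies $z$ and $z+c$ cancel. Over $o$, different copies occupy different cells and do not cancel. Over every other cell, each copy contributes zero.

Let $O_i$ be the set of indices over $o_i$, and take the positive terms and the negative terms as the two CPDs. Property (i) has just been proved. Property (ii) holds because $o$ lies in no $\tilde S$. Each side of a term has at least two indices, and at most one lies over $o_i$, which gives (iii). ∎

The construction is very large, but its size depends only on $\mathcal E$.

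## V. Decomposition Algorithms

### A. A greedy algorithm for nested patterns

> **Algorithm 1.** *Input:* $T$, with the modes ordered as in Section IV-A.
>
> 1. Compute the expansion and the profile of every cell of $\Omega$.
> 2. While some cell of $\Omega$ is uncovered, choose an uncovered cell with the smallest profile and record its expansion as a box.
> 3. For each box, find a cell lying only in that box and, in each mode, a fiber meeting only that box.
> 4. Return the terms given by (1).

If an $\mathcal E$-separable CPD exists, Proposition 1 shows that the algorithm returns it. Every step takes time polynomial in the size of the input.

On an arbitrary input, reject if Step 3 fails, if the terms do not sum to $T$, or if they are not $\mathcal E$-separable. The last test enumerates the maps $\iota_i$, of which there are polynomially many for a fixed pattern. This proves Theorem 1(a).

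Steps 1–3 use only the support of $T$. If each entry is multiplied by a number in $[e^{-\delta},e^{\delta}]$, formula (1) returns every term within an entrywise factor $e^{\pm(2N+1)\delta}$.

### B. Pure slices

Suppose that $\mathcal E$ is not nested and contains a slice fixing mode $N$. Then every section fixes mode $N$. Otherwise, choosing $y$ in the slice and ordering mode $N$ last would satisfy (2). It follows that $\mathcal E$-separability simply means that each term has a pure slice in this mode.

Such a CPD exists exactly when every extreme ray of the cone generated by the slices has rank one. Its minimum length is the number of these rays. As in [3], linear programming finds the rays and the coefficients of the other slices.

For nonuniqueness, take the five $2\times2$ slices

$$e_1\otimes\mathbf 1,\quad e_2\otimes\mathbf 1,\quad \mathbf 1\otimes e_1,\quad \mathbf 1\otimes e_2,\quad \mathbf 1\otimes\mathbf 1,$$

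with any remaining modes of size one. The first four are extreme. The fifth is the sum of the first two, and also of the next two. This proves all claims about case (b).

### C. Pure crosses under additive noise

Additive noise destroys the support. Pure crosses can still be recovered, with no lower bound on the nonzero entries other than the centers. Here $N=3$. Write $F_1,F_2,F_3$ for the fibers of $T$ through a cell $x$.

> **Algorithm 2.** *Input:* $T$ with entries in $[0,1]$, and parameters $\gamma,\epsilon$.
>
> 1. Accept $x$ if $T(x)\ge\gamma-\epsilon$ and $F_1\otimes F_2\otimes F_3\le T(x)^2\,T+6\epsilon$ entrywise.
> 2. For each accepted $x$, form $F_1\otimes F_2\otimes F_3/T(x)^2$.
> 3. Scan these tensors, keeping one if its $\ell_\infty$ distance to each tensor already kept exceeds $\gamma/2$.

**Proposition 4.** *Let $T^\circ=\sum_{r=1}^R t_r$ be a third-order CPD with entries in $[0,1]$. Suppose that each $t_r$ has a pure cross whose center has value at least $\gamma>0$, and that each cell lies in at most $q$ boxes. Let $T$ have entries in $[0,1]$ and satisfy*

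$$\|T-T^\circ\|_\infty\le\epsilon\le\frac{\gamma^6}{1000\,q^3}.$$

*Then Algorithm 2 returns exactly $R$ terms $\hat t_r$. After reordering, $\|\hat t_r-t_r\|_\infty\le216\,q\epsilon/\gamma^5$.*

*Proof.* A product of three entries changes by at most $3\epsilon$ under the noise. Every center $y^r$ is therefore accepted.

Conversely, let $x$ be accepted. Put $\tau=T^\circ(x)\ge0.9\gamma$, and let $F^\circ_i$ be the noiseless fibers through $x$. Then

$$F^\circ_1\otimes F^\circ_2\otimes F^\circ_3\le\tau^2T^\circ+12\epsilon. \tag{4}$$

Let $f^s_i$ be the fibers of $t_s$ through $x$, and put $\tau_s=t_s(x)$. We have $f^s_i\le F^\circ_i\le1$ and $f_1^s\otimes f_2^s\otimes f_3^s=\tau_s^2t_s$. Choose $r$ maximizing $\tau_r$, and set

$$\theta=(\tau/\tau_r)^2,\qquad \eta=12\epsilon/(\gamma\tau_r^2).$$

Evaluate (4) on the pure fiber $(*,y^r_2,y^r_3)$ and divide by $f^r_2(y^r_2)f^r_3(y^r_3)\ge\gamma\tau_r^2$. Doing the same in the other modes gives

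$$F^\circ_i\le\theta f^r_i+\eta,\qquad i=1,2,3. \tag{5}$$

For $s\ne r$, purity of the cross at $y^s$ implies $f^r_i(y^s_i)=0$ for at least two modes $i$. By (5), $\gamma\tau_s^2\le\eta^2$. Hence $\tau-\tau_r\le q\eta/\gamma$.

Since $\tau_r\ge\tau/q$, we obtain $\tau-\tau_r\le15q^3\epsilon/\gamma^4\le0.1\gamma$. Thus $\tau_r\ge0.8\gamma$, which improves the estimates to

$$\eta\le19\epsilon/\gamma^3,\qquad \tau/\tau_r-1\le\kappa:=24q\epsilon/\gamma^5\le0.024.$$

Using (5) and $f_i^r\le F_i^\circ\le1$,

$$\theta^{-1}t_r\ \le\ F^\circ_1\otimes F^\circ_2\otimes F^\circ_3/\tau^2\ \le\ \theta^2t_r+3\eta/\tau^2.$$

Here $\theta^2-1\le5\kappa$ and $3\eta/\tau^2\le3\kappa$, so the middle tensor is within $8\kappa$ of $t_r$. Using the noisy entries changes it by at most $7\epsilon/\gamma^3\le\kappa$.

Every tensor formed in Step 2 is thus within $9\kappa<\gamma/4$ of some term, and every term is represented. Distinct terms are at distance at least $\gamma$. Step 3 therefore keeps one tensor per term. ∎

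## VI. Hardness of the Remaining Patterns

Two reductions prove Theorem 1(c). They start from vertex cover and exact cover, both NP-complete [18].

### A. Some mode is never free

**Proposition 5.** *Suppose that $\mathcal E$ has no slice and that all its sections fix mode $N$. From a graph one can construct, in polynomial time, a tensor and an integer $R_0$ with the following property. If the smallest vertex cover has size $\nu$, the shortest nonnegative CPD has length $R_0+\nu$, and this length is attained by an $\mathcal E$-separable CPD.*

*Proof.* Let the vertices be $1,\dots,n$, and put $d=N-1\ge2$. The first $d$ modes have indices $0,\dots,n$. Define

$$E=e_0^{\otimes d},\qquad p_v=(e_v+e_0)^{\otimes d},\qquad f_v=(e_v+2e_0)^{\otimes d}.$$

Call a cell of $\{0,v\}^d$ a **$v$-cell** if exactly one coordinate is $v$, and **basic** otherwise. Let $b$ be the total number of basic cells, and put $R_0=b+n$. The slices of the tensor are:

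- the unit tensor of each basic cell;
- $f_v$ and $p_v+E$ for each vertex $v$;
- $p_u+p_v+E$ for each edge $uv$.

A CPD amounts to a list of nonnegative rank-one tensors of order $d$, called atoms, with a nonnegative representation of each slice in these atoms.

*Upper bound.* Given a vertex cover $W$, use the basic unit tensors, all the $f_v$, and $p_v$ for $v\in W$. The tensor $p_v+E-2^{1-d}f_v$ is nonnegative and supported on basic cells. Hence every $p_v+E$ can be represented. An edge slice with $u\in W$ is $p_u+(p_v+E)$.

The basic atoms and the $f_v$ have pure slices. For $v\in W$, represent the slice $p_v+E$ by the two atoms $p_v$ and $E$. Map all labels of the term $p_v$ to the cell $(v,\dots,v)$ in that slice. Every section of $\mathcal E$ fixes mode $N$ and another mode, so its image misses $E$ and is pure. The CPD is $\mathcal E$-separable.

*Lower bound.* Take any CPD of length $R$. Up to scaling, all basic unit tensors are atoms. Call an atom a $v$-atom if it is supported in $\{0,v\}^d$ and is nonzero on a $v$-cell. The slice $f_v$ requires at least one. An atom involving two vertex indices $u,v$ can be used only in the slice of the edge $uv$.

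Let $W$ contain every vertex $v$ with at least two $v$-atoms, and one endpoint for each atom involving two vertices. Then $|W|\le R-R_0$.

For $v\notin W$, scale the unique $v$-atom $g$ so that $g\le f_v$, with equality on the $v$-cells. Let $c$ be a cell of $\{0,v\}^d$ with exactly two coordinates equal to $v$. Since $g$ has rank one, $g(0)g(c)=2^{2d-2}$. Together with $g(0)\le2^d$ and $g(c)\le2^{d-2}$, this forces $g(0)=2^d$. This is twice the value of $g$ on a $v$-cell.

If an edge $uv$ had no endpoint in $W$, representing its $u$-cells and $v$-cells would contribute $4$ at the origin. Its slice has value $3$ there. Hence $W$ is a vertex cover. ∎

A graph with one edge has two minimum covers, which give two shortest separable CPDs.

For $N=3$, the model of [1] requires the mode-2 factor vectors to be fibers of $T$. With nonnegative factors, it includes all CPDs with pure mode-2 fibers. Proposition 5 therefore shows that exact decomposition at a prescribed length is NP-hard in that model too.

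### B. Every mode is free somewhere

**Proposition 6.** *Suppose that $\mathcal E$ is not nested and that every mode is free in one of its sections. It is NP-hard to decide whether a tensor has any $\mathcal E$-separable CPD.*

*Proof.* Take $O$ from Proposition 3, and let $G$ be the common value of the two sums outside $O$. Call the indices in the $O_i$ **shared** and the others **private**. By (iii), every nonzero fiber of $G$ that avoids $O$ is nonzero at a private index.

Let $\Theta$ be the set of blocks on $O$ that complete $G$ to a tensor having an $\mathcal E$-separable CPD whose required sections avoid $O$. In such a CPD, every factor vector has a private index in its support. By (1), the terms come from a finite set of rational tensors, and purity prevents repetitions. Hence $\Theta$ is finite and rational.

By Proposition 3, $|\Theta|\ge2$. Choose a linear functional $\varphi$ that is injective on $\Theta$. Let $\theta_0$ and $\theta_1$ have the smallest and second smallest values of $\varphi$. All these objects depend only on $\mathcal E$.

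*The instance.* Consider an exact-cover instance, given by a family of nonempty subsets $C$ of a set $U$ whose union is $U$. After duplicating the subsets, we may assume that each $j\in U$ lies in $d_j\ge2$ of them.

Give each $C$ its own copy of the private indices. Keep the shared indices of modes $2,\dots,N$, and replace $O_1$ by $U\times O_1$. Let $L_C$ be the linear embedding that uses the private indices of $C$ and repeats the entry at $k\in O_1$ at every $(j,k)$ with $j\in C$.

Outside the shared block $U\times O$, define $T=\sum_C L_C(G)$. On $\{j\}\times O$, define

$$T=(d_j-1)\theta_0+\theta_1. \tag{6}$$

*A cover gives a CPD.* Use a CPD for $\theta_1$ in the copies belonging to the cover, and a CPD for $\theta_0$ in the others. The sum is $T$. Every required section has a private fixed index, so it remains pure.

*A CPD gives a cover.* First, every nonzero fiber of $T$ is nonzero at a private index. If the fiber avoids the shared block, this follows from the same property of $G$. If it has a nonzero entry in that block, the entry is covered by a term of the CPD for $\theta_0$ or $\theta_1$. That term also contributes at a private index of the fiber.

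In an $\mathcal E$-separable CPD of $T$, every factor vector is proportional to a fiber, so its support contains a private index. But $T$ vanishes on cells with private indices from different copies. All private indices of a term thus belong to one copy $C$.

A pure section of this term cannot have only shared fixed indices. If it did, take a nonzero entry of the term in that section with private indices in all free modes. Since $d_j\ge2$, the same section would contain the corresponding nonzero entry of another copy, which the term does not cover.

The required sections therefore avoid the shared block, and each term of copy $C$ is the image under $L_C$ of a term on the original indices. These preimages form an $\mathcal E$-separable CPD that equals $G$ outside $O$ and whose required sections avoid $O$. Its block is some $\theta_C\in\Theta$. By (6),

$$\sum_{C\ni j}\bigl(\varphi(\theta_C)-\varphi(\theta_0)\bigr)=\varphi(\theta_1)-\varphi(\theta_0)\qquad\text{for every }j\in U.$$

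Each summand is either zero or at least the right-hand side, with equality only for $\theta_C=\theta_1$. The sets with $\theta_C=\theta_1$ form an exact cover. ∎

Every term of a separable CPD has a cell of its own. Taking $R$ equal to the number of cells thus gives the hardness statement of Theorem 1(c).

Finally, let $U$ have one element and take two copies of the set $U$. Every separable CPD uses $\theta_0$ in one copy and $\theta_1$ in the other. Exchanging the copies turns a shortest separable CPD into a different one. This completes the proof of Theorem 1.

## VII. Overcomplete Examples

For an $n\times n\times n$ tensor, pure slices force $R\le n$, and pure fibers force $R\le n^2$. Pure crosses attain the second bound. Put arbitrary positive values on the cells with $x_1+x_2+x_3\equiv0\pmod n$, and take each cell as a term.

Pure crosses also occur for random sparse supports.

**Proposition 7.** *In three $n\times R$ factor matrices, let each entry be nonzero independently with probability $p\le1/3$, with arbitrary positive values. If $R\le p^{-2}$, every term has a pure cross with probability at least $1-4Re^{-np/200}$.*

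*Proof.* Fix a term. By Chernoff's bound, its three sides all have size at least $np/2$, except with probability $3e^{-np/8}$. Conditionally on such sides, choose at least $np/2$ cells of its box, no two sharing an index in any mode.

Another term meets the cross of a given cell only if it contains at least two of the cell's three indices. This has probability at most $3p^2$. The chosen crosses are therefore pure independently, each with probability at least $(1-3p^2)^R\ge e^{-4.5}>1/100$. The probability that none is pure is at most $e^{-np/200}$. A union bound over the terms finishes the proof. ∎

For large $n$ and $p=1000\log n/n$, Algorithm 1 thus recovers up to $n^2/(1000\log n)^2$ terms with probability $1-O(n^{-3})$, for every choice of the positive entries.

## VIII. Conclusions

For every fixed arrangement of pure sections, nestedness is necessary and sufficient for the separable nonnegative CPD to be always unique. Unless P = NP, it is also necessary and sufficient for polynomial-time decomposition, apart from the pure-slice case inherited from matrices.

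The negative results concern the worst case. They leave room for further assumptions, such as linear independence of the spectra, which matter when one factor has no zeros. Additive noise was treated only for third-order pure crosses. Whether all nested patterns tolerate it without a lower bound on their nonzero entries remains open.

## References

[1] J. E. Cohen and N. Gillis, "Dictionary-based tensor canonical polyadic decomposition," arXiv:1704.00541, 2017.

[2] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" *NIPS*, 2003.

[3] S. Arora, R. Ge, R. Kannan and A. Moitra, "Computing a nonnegative matrix factorization – provably," *STOC*, 2012.

[4] A. M. S. Ang, Y. S. Hung and Z. Zhang, "A non-negative tensor factorization approach to feature extraction for image analysis," *IEEE DSP*, 2016.

[5] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

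[6] H. Wang and M. Yuan, "Identifiability of nonnegative tensor decompositions via positive scattering," arXiv:2609.11606, 2026.

[7] J. B. Kruskal, "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[8] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[9] P. K. Kothari, A. Moitra and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344, 2024.

[10] T. Ma, J. Shi and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[11] "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768, 2026.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] R. Belohlavek and M. Trnecka, "From-below approximations in Boolean matrix factorization: geometry and new algorithm," *J. Comput. System Sci.*, vol. 81, 2015.

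[14] I. Oseledets and E. Tyrtyshnikov, "TT-cross approximation for multidimensional arrays," *Linear Algebra Appl.*, vol. 432, 2010.

[15] J. R. Stallings, "Topology of finite graphs," *Invent. Math.*, vol. 71, 1983.

[16] M. W. Davis, "Groups generated by reflections and aspherical manifolds not covered by Euclidean space," *Ann. of Math.*, vol. 117, 1983.

[17] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.
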